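# A SHORT PROOF OF SPECKMAN'S THEOREM ON THE CROSS-VALIDATED MINIMAX SPLINE

Claude

*Autonomous unpublished manuscript*

Speckman (1985) proved that generalized cross-validation, restricted to a window containing the asymptotically optimal parameter, asymptotically attains the least risk in his family of minimax splines. He assumed a regular design, normal errors, and a fixed response function with a nonzero square integrable $q$th derivative. We give a short proof, including the spectral estimates that it needs. The derivative of the cross-validation function has an explicit form, and Chebyshev's inequality applied to two monotone sums determines its sign. The proof allows independent errors with bounded fourth moments in place of normal ones, and a window that depends only on $q$ and the sample size. Unrestricted minimization is not treated.

*Key words and phrases.* Generalized cross-validation, minimax linear estimation, natural splines, Weyl's law.

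## 1. The model and the result.

Suppose that

$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the errors are uncorrelated, with mean zero and variance $\sigma^2>0$. The design points are the quantiles

$$\int_a^{x_i}p(x)\,dx=\frac{2i-1}{2n}\tag{1.1}$$

of a continuous, strictly positive density $p$ on $[a,b]$. Write $\|\cdot\|$ for the norm of $L^2(a,b)$ and, for an integer $q\ge1$, write $W^q$ for the Sobolev space of functions with $q$ derivatives in $L^2$. The function $f\in W^q$ is fixed, and $\alpha=\|f^{(q)}\|>0$. The loss is

$$T(\hat f,f)=\frac1n\sum_i\bigl(\hat f(x_i)-f(x_i)\bigr)^2.$$

Speckman (1985) constructed splines $\hat f_\gamma$ that include a minimax linear estimator for each Sobolev ball. He selected $\gamma$ by the generalized cross-validation (GCV) of Craven and Wahba (1979), over a window containing the asymptotically optimal value. His main result, Theorem 4.6 there, states that for normal errors the selected $\hat\gamma_n$ satisfies

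$$ET(\hat f_{\hat\gamma_n},f)\big/\inf_\gamma ET(\hat f_\gamma,f)\to1.\tag{1.2}$$

His proof approximates the *values* of the GCV function $V$. This is delicate, because $V$ varies across the window by much less than its random fluctuation. He uses the GCV theorem of Golub, Heath and Wahba (1979), a random recentering, an extension of Kolmogorov's inequality, two uniform limit laws, and uniform integrability. He also relies on convergence of the spline eigenfunctions to those of a boundary value problem, and on a uniform eigenvalue formula from a separate paper.

We use only the *sign of the derivative* of $V$. An exact cancellation, shown in (4.2), reduces this sign to a ratio of positive sums, each of which is needed only to first order. A Lipschitz bound then gives (1.2). Section 2 replaces the spectral theory by two lemmas drawn from one integration by parts. Section 3 computes the risk, and Section 4 proves (1.2). Apart from the definition of the spline basis and the minimum norm property of natural splines, only textbook analysis and probability are used.

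Later work is more general in other directions. Li (1986) proved optimality of GCV in probability for ridge regression and ordinary smoothing splines, whose weights differ from Speckman's. Kneip (1994) obtained oracle bounds for Mallows' $C_L$ over ordered linear smoothers, which include $\hat f_\gamma$. To deduce (1.2) from those bounds, one must still pass from $C_L$ to GCV and locate the optimum in the window. Bellec and Yang (2019) treat aggregation of ordered smoothers by chaining, and Jahn and Kirilin (2025) prove order optimality of GCV for spectral cutoff.

Several of our tools are old. Differentiating a selection criterion is standard; see Härdle, Hall and Marron (1988) and Krivobokova (2013). Lemma 2.1 uses the bracketing method of Weyl and Courant (Courant and Hilbert, 1953, Chapter VI), and comparison of the discrete and continuous eigenvalue problems goes back to Utreras (1980, 1983). Quadrature bounds like (2.4) are common in spline theory; see Eggermont and LaRiccia (2006). The grid argument in Lemma 4.4 is that of the Glivenko–Cantelli theorem. I have not seen (4.2), or the route from it to (1.2), elsewhere.

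## 2. The spline basis and its eigenvalues.

Let $n>q$. Each $g\in W^q$ has a unique natural spline interpolant $s$ of degree $2q-1$ with knots $x_1,\dots,x_n$, and $\|s^{(q)}\|\le\|g^{(q)}\|$ (Greville, 1968). Simultaneous diagonalization gives the basis $\varphi_1,\dots,\varphi_n$ of Demmler and Reinsch (1975) for these splines:

$$\sum_i\varphi_j(x_i)\varphi_k(x_i)=\delta_{jk},\qquad \int_a^b\varphi_j^{(q)}\varphi_k^{(q)}=\lambda_k\delta_{jk},\tag{2.1}$$

with $0=\lambda_1=\dots=\lambda_q<\lambda_{q+1}\le\dots\le\lambda_n$. The coefficients $\beta_k(g)=\sum_i g(x_i)\varphi_k(x_i)$ therefore satisfy

$$\sum_k\beta_k(g)^2=\sum_i g(x_i)^2,\qquad \sum_k\lambda_k\beta_k(g)^2\le\|g^{(q)}\|^2.\tag{2.2}$$

Put $\beta_k=\beta_k(f)$ and $y_k=\sum_iY_i\varphi_k(x_i)$, so that $y_k$ has mean $\beta_k$ and variance $\sigma^2$. Speckman's estimator is

$$\hat f_\gamma=\sum_k d_k(\gamma)\,y_k\varphi_k,\qquad d_k(\gamma)=\bigl(1-\sqrt{\gamma\lambda_k}\bigr)_+,\qquad\gamma\ge0.\tag{2.3}$$

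The number of nonzero weights is

$$K=K(\gamma)=\#\{k:\gamma\lambda_k<1\}.$$

Below, $C$ denotes constants independent of $n$ and $\gamma$, and $\sim$ means that the ratio tends to 1.

By (1.1), the function $R(x)=\#\{i:x_i\le x\}-n\int_a^xp$ vanishes at $a$ and $b$, and $|R|\le\frac12$. Integration by parts gives, for $g\in W^q$,

$$\Bigl|\sum_ig(x_i)^2-n\int g^2p\Bigr|=\Bigl|\int2gg'R\Bigr|\le\|g\|\,\|g'\|\le C\bigl(\|g\|^2+\|g^{(q)}\|^2\bigr).\tag{2.4}$$

The last step uses the standard bound $\|g'\|\le C(\|g\|+\|g^{(q)}\|)$, which follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $q$.

**LEMMA 2.1.** *Let $\kappa=\pi^{-1}\int_a^bp^{1/(2q)}$. If $\gamma=\gamma_n\to\infty$ and $\gamma/n\to0$, then*

$$K\sim\kappa\,(n/\gamma)^{1/(2q)},\qquad\text{and}\qquad\sum_{k\le K}(\gamma\lambda_k)^s\sim\frac{K}{2qs+1}\quad\text{for each }s>0.$$

PROOF. The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite. The form

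$$Q(g)=\gamma\|g^{(q)}\|^2-\sum_ig(x_i)^2$$

on $W^q$ has index $K$. Indeed, it is negative definite on the span of $\varphi_1,\dots,\varphi_K$, and by (2.2) it is nonnegative where $\beta_1(g)=\dots=\beta_K(g)=0$.

For a positive step function $w$ with $N$ pieces, let

$$Q_w(g)=\gamma\|g^{(q)}\|^2-n\int g^2w.$$

Consider the functions that lie in $W^q$ on each piece separately. Two subspaces of this space have codimension at most $Nq$. One is $W^q$ itself. The other consists of the functions that are periodic on each piece, meaning that $g,\dots,g^{(q-1)}$ agree at its two ends. Each linear constraint lowers an index by at most one, so the indices of $Q_w$ on these two subspaces differ by at most $Nq$.

On the periodic subspace, Fourier series diagonalize $Q_w$. A piece of length $\ell$ contributes one negative direction for each integer $j$ with $\gamma(2\pi j/\ell)^{2q}<nw$. Hence the index of $Q_w$ on $W^q$ is

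$$\pi^{-1}(n/\gamma)^{1/(2q)}\int w^{1/(2q)}+O(1).$$

Now fix positive step functions $w_-<p<w_+$ whose differences from $p$ are bounded away from zero. Since $\gamma\to\infty$, (2.4) gives, for large $n$,

$$(1-C/\gamma)\,Q_{w_+}\le Q\le(1+C/\gamma)\,Q_{w_-}.$$

So $K$ lies between the indices of $Q_{w_-}$ and $Q_{w_+}$. Letting $n\to\infty$ and then $w_\pm\to p$ uniformly proves the first claim.

For $0<t\le1$, the proportion of $k\le K$ with $(\gamma\lambda_k)^{1/(2q)}<t$ is $K(\gamma t^{-2q})/K(\gamma)$, which tends to $t$. These numbers are thus asymptotically uniform on $[0,1]$. Integrating $t^{2qs}$ proves the second claim. ∎

**LEMMA 2.2.** *If $\gamma/n\to0$, then $\sum_{k\le K}\lambda_k\beta_k^2\to\alpha^2$.*

PROOF. The sum equals $\|g_n^{(q)}\|^2$ for $g_n=\sum_{k\le K}\beta_k\varphi_k$, and it is at most $\alpha^2$ by (2.2). Also

$$\sum_i(f-g_n)(x_i)^2=\sum_{k>K}\beta_k^2\le\gamma\alpha^2.\tag{2.5}$$

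Applying (2.4) to $f-g_n$ gives

$$(n\min p-C)\,\|f-g_n\|^2\le(\gamma+4C)\,\alpha^2,$$

so $g_n\to f$ in $L^2$. For smooth $\psi$ with compact support in $(a,b)$ and $\|\psi\|=1$, integration by parts then yields

$$\int f^{(q)}\psi=\lim\int g_n^{(q)}\psi\le\liminf\|g_n^{(q)}\|.$$

The supremum of the left side over $\psi$ is $\alpha$. ∎

## 3. The risk of the minimax estimator.

Let $r=1/(2q+1)$ and

$$\Gamma_n=[\gamma_-,\gamma_+]=[\,n^r/\log n,\ n^r\log n\,].$$

Lemmas 2.1 and 2.2 apply to every sequence $\gamma_n\in\Gamma_n$, so they hold uniformly on $\Gamma_n$. Define

$$m_q=\frac{2q^2\kappa}{(q+1)(2q+1)},\qquad h(\delta)=\alpha^2\delta+\sigma^2m_q\delta^{-1/(2q)},\qquad\delta_0=\Bigl(\frac{\sigma^2m_q}{2q\alpha^2}\Bigr)^{1-r}.$$

The function $h$ decreases strictly up to $\delta_0$ and increases strictly thereafter. Write $\gamma_0=n^r\delta_0$ and $T_n(\gamma)=T(\hat f_\gamma,f)$. Let $\gamma_n^*$ be any minimizer of $ET_n$ on $[0,\infty)$. One exists because $ET_n$ is continuous, and constant for $\gamma\ge1/\lambda_{q+1}$.

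REMARK. Speckman's displayed formula for $m_q$ has $c_q(p)=1/\kappa$ in place of $\kappa$. This is a misprint, since his eigenvalue formula (2.5d) also leads to the value above. We read his statements with this correction.

**THEOREM 3.1.** *In the model of Section 1, $\gamma_n^*\sim\gamma_0$ and*

$$ET_n(\gamma_n^*)\sim ET_n(\gamma_0)\sim n^{r-1}h(\delta_0).$$

PROOF. We have $nET_n=B+\sigma^2D$, where

$$B(\gamma)=\sum_k\min(1,\gamma\lambda_k)\beta_k^2,\qquad D(\gamma)=\sum_kd_k(\gamma)^2.$$

Since $\gamma\sum_{k\le K}\lambda_k\beta_k^2\le B\le\gamma\alpha^2$, the two lemmas give, uniformly on $\Gamma_n$,

$$B\sim\alpha^2\gamma,\qquad D\sim\Bigl(1-\frac2{q+1}+\frac1{2q+1}\Bigr)K\sim m_q(n/\gamma)^{1/(2q)}.$$

Thus $nET_n(\gamma)\sim n^rh(n^{-r}\gamma)$ uniformly on $\Gamma_n$. Because $B$ is nondecreasing and $D$ is nonincreasing, outside $\Gamma_n$ we have $nET_n\ge\min\{B(\gamma_+),\sigma^2D(\gamma_-)\}$, which is of larger order than $n^r$. The claims follow from the shape of $h$. ∎

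Speckman's minimax results, his Theorems 3.2 and 3.4, follow with little more work. Section 4 does not use them, so the proof is in the Appendix.

**THEOREM 3.2.** *Let $\mathscr F=\{g\in W^q:\|g^{(q)}\|\le\alpha\}$. In the model of Section 1, with the response function ranging over $\mathscr F$,*

$$\min_{\hat f\text{ linear}}\ \sup_{g\in\mathscr F}ET(\hat f,g)=\min_\gamma\sup_{g\in\mathscr F}ET(\hat f_\gamma,g)=\min_{0\le\gamma\le1/\lambda_{q+1}}\frac{\alpha^2\gamma+\sigma^2D(\gamma)}n.$$

*Both this value and $\sup_{g\in\mathscr F}ET(\hat f_{\gamma_0},g)$ are asymptotic to*

$$n^{r-1}h(\delta_0)=(2q+1)\,\alpha^{2r}\bigl(\sigma^2m_q/(2qn)\bigr)^{1-r}.$$

## 4. The cross-validated estimator.

For $\gamma>0$, the GCV function of (2.3) is the continuous function

$$V(\gamma)=\frac{n\sum_k(1-d_k(\gamma))^2y_k^2}{\bigl(\sum_k(1-d_k(\gamma))\bigr)^2}.$$

**ASSUMPTION 4.1.** The model of Section 1 holds, the errors are independent, and $E\varepsilon_i^4$ is bounded uniformly in $i$ and $n$.

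**THEOREM 4.2.** *Let Assumption 4.1 hold, and let $I_n$ be compact intervals with $\gamma_0\in I_n\subset\Gamma_n$ for large $n$. Let $\hat\gamma_n$ be any measurable choice of a local or global minimizer of the restriction of $V$ to $I_n$. Then*

$$\hat\gamma_n/\gamma_n^*\to1\ \text{ in probability},\qquad ET_n(\hat\gamma_n)\big/\inf_{\gamma\ge0}ET_n(\gamma)\to1.$$

REMARK. Speckman's Theorems 4.3 and 4.6 are the case of normal errors and $I_n=n^r[\delta^*,\delta^{**}]$, with $0<\delta^*\le\delta_0\le\delta^{**}<\infty$. The choice $I_n=\Gamma_n$ requires no knowledge of $\alpha$ or $\sigma$.

The proof begins with a formula for $V'$. Put

$$A(\gamma)=\sum_{k\le K}\lambda_ky_k^2,\qquad S(\gamma)=\sum_{k>K}y_k^2,\qquad L(\gamma)=\sum_{k\le K}\sqrt{\lambda_k}.\tag{4.1}$$

Like $K$, these are monotone step functions of $\gamma$, with jumps only at the points $1/\lambda_k$. Away from these finitely many points,

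$$V=n\,\frac{\gamma A+S}{(\sqrt\gamma L+n-K)^2},\qquad V'=n\,\frac{(n-K)A-SL/\sqrt\gamma}{(\sqrt\gamma L+n-K)^3},\tag{4.2}$$

because the two terms $\sqrt\gamma LA$ cancel. For comparison, the derivative of $nET_n$ is $EA-\sigma^2L/\sqrt\gamma$. So the stationarity equation of GCV is exactly that of the risk, with $EA$ replaced by $A$ and $\sigma^2$ by $S/(n-K)$. It remains to show that these replacements are accurate.

**LEMMA 4.3.** *Under Assumption 4.1, $\operatorname{Var}A\le C\,EA/\gamma$ and $\operatorname{Var}S\le C\,ES$.*

PROOF. Each sum has the form $Z=Y'MY$ for a symmetric matrix $M$ with $0\le M\le cI$, where $c=1/\gamma$ for $A$ and $c=1$ for $S$. With $\mathbf f=(f(x_i))_i$,

$$Z-EZ=2\mathbf f'M\varepsilon+\sum_iM_{ii}(\varepsilon_i^2-\sigma^2)+2\sum_{i<j}M_{ij}\varepsilon_i\varepsilon_j.$$

Each of the three parts is a sum of uncorrelated terms. Since $M^2\le cM$,

$$\operatorname{Var}Z\le C(\mathbf f'M^2\mathbf f+\sigma^2\operatorname{tr}M^2)\le Cc\,EZ.\qquad∎$$

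**LEMMA 4.4.** *Let Assumption 4.1 hold and fix $0<\eta\le\frac12$. With probability $1-O(1/\gamma_-)$, the function $V$ is strictly decreasing on $[\gamma_-,(1-\eta)\gamma_0]$ and strictly increasing on $[(1+\eta)\gamma_0,\gamma_+]$.*

PROOF. Put $u=(\gamma_0/\gamma)^{1+1/(2q)}$. By Lemma 2.1 and the definition of $\delta_0$,

$$\sigma^2K/\gamma\sim\alpha^2u\,(q+1)(2q+1)/q.$$

Lemmas 2.1 and 2.2 and the bound (2.5) therefore give, uniformly on $\Gamma_n$,

$$EA\sim\bar A:=\alpha^2\Bigl(1+\frac{q+1}q\,u\Bigr),\qquad\frac{\sigma^2L}{\sqrt\gamma}\sim\alpha^2\,\frac{2q+1}q\,u,\qquad ES\sim n\sigma^2.\tag{4.3}$$

Let $\tau=(1+\eta/3)^{1/5}$, and form a grid from $\gamma_+$ and the points $\tau^j\gamma_-$ in $\Gamma_n$. Since $\bar A\ge\alpha^2$, Lemma 4.3 and Chebyshev's inequality show that, at a grid point $\gamma$, both $A/\bar A$ and $S/(n\sigma^2)$ lie in $[\tau^{-1},\tau]$ except with probability $O(1/\gamma)$. These probabilities sum over the grid to $O(1/\gamma_-)$.

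Now $A$ and $S$ are monotone, and $\bar A$ changes by a factor of at most $\tau^2$ between neighboring grid points. Off the exceptional event, therefore,

$$\tau^{-4}\le\frac A{\bar A}\cdot\frac{n\sigma^2}S\le\tau^4\qquad\text{throughout }\Gamma_n.$$

By (4.2), $V'$ is positive or negative according as the ratio

$$\frac{(n-K)A}{SL/\sqrt\gamma}=(1+o(1))\,\frac A{\bar A}\cdot\frac{n\sigma^2}S\cdot\frac{q+1+q/u}{2q+1}$$

is greater or less than 1. Here the $o(1)$ is nonrandom and uniform, by (4.3) and $K=o(n)$. The last factor is at most $1-\eta/3\le\tau^{-5}$ when $\gamma\le(1-\eta)\gamma_0$, and at least $1+\eta/3=\tau^5$ when $\gamma\ge(1+\eta)\gamma_0$. For large $n$, then, $V'$ has the required sign except at finitely many points. Continuity of $V$ finishes the proof. ∎

PROOF OF THEOREM 4.2. Fix $\eta$, and let $\Omega_n$ be the event of Lemma 4.4. On $\Omega_n$ we have $|\hat\gamma_n-\gamma_0|\le\eta\gamma_0$, since otherwise a small step toward $\gamma_0$ would stay in $I_n$ and lower $V$. With Theorem 3.1, this proves the first claim.

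For the second, note that $|d_k(\gamma)-d_k(\gamma_0)|^2\le|\gamma-\gamma_0|\lambda_k$, and that both weights vanish for $k>K(\min(\gamma,\gamma_0))$. Hence

$$\Delta:=\sum_i\bigl(\hat f_{\hat\gamma_n}(x_i)-\hat f_{\gamma_0}(x_i)\bigr)^2\le|\hat\gamma_n-\gamma_0|\,A\bigl(\min(\hat\gamma_n,\gamma_0)\bigr).$$

Splitting according to $\Omega_n$ and using the Cauchy–Schwarz inequality,

$$E\Delta\le\eta\gamma_0\,EA(\gamma_0/2)+\gamma_+\bigl\{E[A(\gamma_-)^2]\,P(\Omega_n^c)\bigr\}^{1/2}.$$

By (4.3), the first term is at most $C\eta n^r$, with $C$ independent of $\eta$. By (4.3) and Lemma 4.3, $E[A(\gamma_-)^2]=O(\log^3n)$, so the second term is $O(n^{r/2}\log^3n)$. As $\eta$ is arbitrary, $E\Delta=o(n^r)$. The triangle inequality now gives

$$\Bigl|\sqrt{nET_n(\hat\gamma_n)}-\sqrt{nET_n(\gamma_0)}\Bigr|\le\sqrt{E\Delta}=o(n^{r/2}).$$

Since $nET_n(\gamma_0)\sim n\inf_\gamma ET_n(\gamma)\sim n^rh(\delta_0)$ by Theorem 3.1, the second claim follows. ∎

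## 5. Remarks.

Speckman needed normality to make the $y_k$ independent, and he expected his results to hold more widely. Theorem 4.2 confirms this: the argument uses only the means, variances and monotonicity of $A$ and $S$. Like his theorem, it concerns a fixed $f$ with $\alpha>0$. It does not answer his question about minimizing $V$ over all $\gamma>0$.

Formula (4.2) also makes a numerical search unnecessary. On an interval where $K$ is constant, with $q<K<n$ and $A>0$, the only possible stationary point is given by

$$\sqrt\gamma=\frac{SL}{(n-K)A}.$$

Given the $\lambda_k$ and $y_k$, running sums therefore locate an exact minimizer of $V$ on $I_n$ in $O(n)$ operations.

## APPENDIX

The finite-sample part of the following proof condenses Speckman's own argument for a result of Kuks and Olman (1971).

PROOF OF THEOREM 3.2. Put $e(\gamma)=\alpha^2\gamma+\sigma^2D(\gamma)$. By (2.2), $nET(\hat f_\gamma,g)\le e(\gamma)$ for all $g\in\mathscr F$.

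Conversely, a linear estimator with matrix $M$ in the basis (2.1) has

$$nET(\hat f,g)=|(I-M)\beta(g)|^2+\sigma^2\sum_{j,k}M_{jk}^2.$$

If this is bounded on $\mathscr F$, then $M_{kk}=1$ for $k\le q$, because $\mathscr F$ contains all multiples of these $\varphi_k$. Let $\gamma=\max_{k>q}(1-M_{kk})^2/\lambda_k$, attained at $k=j$. Then $M_{kk}^2\ge d_k(\gamma)^2$ for all $k$, and $g=\alpha\varphi_j/\sqrt{\lambda_j}$ gives $nET(\hat f,g)\ge e(\gamma)$. Since $e$ is continuous and increases beyond $1/\lambda_{q+1}$, the two equalities follow.

Finally, take $f$ with $\|f^{(q)}\|=\alpha$. The minimax value and the maximum risk of $\hat f_{\gamma_0}$ both lie between $ET_n(\gamma_n^*)$ and $e(\gamma_0)/n$. By Theorem 3.1 and its proof, these bounds are both asymptotic to $n^{r-1}h(\delta_0)$. ∎
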